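# Efficient Estimation of Merits from Paired Comparisons When the Comparison Function Is Unknown

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study $N$ paired comparisons among $I$ items, in which item $i$ beats item $j$ with probability $F(\mu_i-\mu_j)$, and ask how much accuracy is lost when the comparison function $F$ is unknown. We assume that the merits are bounded, that $F$ has a positive Hölder continuous derivative, and that the average number of games per item, $d$, tends to infinity, however slowly, with $d\le I^2$. The likelihood is parametrized by the merits and the inverse of $F$. On any fixed schedule, each of its stationary points estimates the win probabilities with mean squared error $I/N$, up to powers of $\log d$. Such a point is found by polynomially many linear programs. If most items play enough different opponents and the schedule satisfies a quantitative identifiability condition, nothing is lost to first order. In mean square, the fitted merit differences behave as if each merit had been estimated efficiently with $F$ and all other merits known. We verify these conditions for well-spread merits under round-robin, sparse random and matchmaking schedules. There we obtain confidence intervals of oracle length for the merit difference of a randomly chosen pair.

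**Keywords:** linear stochastic transitivity, statistical ranking, adaptive estimation, semiparametric efficiency, incidental parameters

## 1. Introduction

Ratings in sports, psychometrics and machine learning are usually computed from the linear stochastic transitivity (LST) model

$$p_{ij}=F(\mu_i-\mu_j). \tag{1}$$

Here $p_{ij}$ is the probability that item $i$ is preferred to item $j$, the $\mu_i$ are merits, and $F$ is a symmetric distribution function. A logistic $F$ gives the model of Bradley and Terry (1952), and a normal $F$ gives that of Thurstone (1927).

When $F$ is known, inference with many items is well developed. Simons and Yao (1999) proved asymptotic normality for Bradley–Terry round robins. Han et al. (2020) and Gao et al. (2023) treated sparse graphs, and Han et al. (2024) treated other known comparison functions.

There is seldom a reason to believe in a particular $F$. Oliveira et al. (2018) therefore proposed estimating it along with the merits. They observed that (1), written as $F^{-1}(p_{ij})=\mu_i-\mu_j$, is linear in the pair $(F^{-1},\mu)$. Their method, PolyRank, fits a polynomial $F^{-1}$ to preliminary estimates of the $p_{ij}$. They left open the limiting distribution of the estimates, their efficiency, and limit theorems as $I\to\infty$.

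Several related results are available. Chatterjee and Mukherjee (2019) estimate the probability matrix, though not the merits, at the optimal rate up to logarithms when pairs are sampled uniformly. Identification without knowledge of $F$ goes back to Debreu (1958); see Gao (2020) for networks. Song et al. (2026) obtain asymptotically normal merits, but require a continuous covariate with large support and comparisons between all pairs. Yamasaki (2026) alternates gradient steps with isotonic regression, without a guarantee of global optimization. General algorithms for monotone single-index models (Kalai and Sastry, 2009; Kakade et al., 2011) also apply, with error bounds slower than $I/N$.

These results do not say what knowledge of $F$ is worth for estimating merits. Stone (1975) showed that the center of a symmetric density can be estimated as well without knowing the density as with it; see also Bickel (1982). An analogue for (1) faces two obstacles. The joint likelihood is not concave. Moreover, $F$ is observed only at estimated arguments, whose errors are as large as the errors we wish to describe.

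**Our Contribution.** We keep the parametrization of Oliveira et al. (2018) and apply it to the likelihood of the individual games. For bounded merits, a comparison function with positive Hölder derivative, and $1\ll d\le I^2$, we prove three results.

- On every schedule, all stationary points attain the known-$F$ rate up to logarithms (Theorem 3).
- Under two conditions on the schedule, all of them are efficient in mean square, and the comparison function is recovered with error of smaller order than the merits (Theorem 4).
- These conditions hold for well-spread merits under random schedules, even if only items of similar strength ever meet. The studentized merit difference of a random pair is then asymptotically standard normal (Theorem 5).

To our knowledge, this is the first estimator shown to attain the known-$F$ variance in (1) with $F$ nonparametric.

## 2. Formulation and Estimation

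**Formulation: Likelihood Over Quantile Functions.** Game $e=1,\dots,N$ is played between distinct items $i(e)$ and $j(e)$. The schedule is fixed, and $m_{ij}$ denotes the number of games between $i$ and $j$. For $\eta\in\mathbb R^I$ let $(\Delta\eta)_e=\eta_{i(e)}-\eta_{j(e)}$. Put $z=\Delta\mu$ and $p=F(z)$. The outcomes $Y_e\sim\text{Bernoulli}(p_e)$ are independent.

Functions and products of vectors act coordinatewise. On $\mathbb R^N$ we use $\langle x,y\rangle=N^{-1}\sum_e x_ey_e$ and its norm $\|\cdot\|$. Let $d=2N/I$. All limits are taken along sequences of problems with

$$d\to\infty,\qquad d\le I^2,$$

in which the constants $K\ge1$ and $0<\varepsilon\le1/4$ stay fixed. The estimator uses neither constant. "With high probability" means with probability tending to one.

**A₁** *(Smoothness Assumption): We have $\max_i|\mu_i|\le K$ and $F(-x)=1-F(x)$. For some $M\ge\max_e|z_e|+1/K$ and all $x,y\in[-M,M]$,*

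$$\tfrac1K\le F(x)\le1-\tfrac1K,\qquad \tfrac1K\le F'(x)\le K,\qquad |F'(x)-F'(y)|\le K|x-y|^{\varepsilon}.$$

The logistic, normal, Laplace and Cauchy functions all qualify. Log-concavity is not required.

Set

$$L=\max\{3,\lceil\log d\rceil\},\qquad \Lambda=e^{\sqrt{\log d}},\qquad D=\lceil\sqrt d/\Lambda\rceil,\qquad h=1/(2D).$$

To each $q\in[1/L,L]^{D+1}$ we associate a function $Q$ on $[0,1]$. It satisfies $Q(1-x)=-Q(x)$, and $Q'$ interpolates linearly between the values $q_k$ at the points $1/2+kh$, $k=0,\dots,D$. The parameter set is the polytope

$$\Theta=\{\theta=(Q,\nu):\ q\in[1/L,L]^{D+1},\ \nu\in[-L,L]^I,\ |(\Delta\nu)_e|\le Q(1-1/L)\text{ for all }e\}.$$

For $\theta\in\Theta$ define

$$p_\theta=Q^{-1}(\Delta\nu),\qquad w_\theta=\frac1{p_\theta(1-p_\theta)Q'(p_\theta)},\qquad \ell(\theta)=\langle Y,\log p_\theta\rangle+\langle1-Y,\log(1-p_\theta)\rangle .$$

**Solution via Linear Programming.** For $\tilde\theta=(\tilde Q,\tilde\nu)\in\Theta$ let

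$$G(\theta,\tilde\theta)=\big\langle w_\theta(Y-p_\theta),\ \Delta\tilde\nu-\tilde Q(p_\theta)\big\rangle. \tag{2}$$

This expression is linear in $\tilde\theta$. We call $\theta$ *stationary* if $G(\theta,\tilde\theta)\le d^{-2}$ for all $\tilde\theta\in\Theta$.

```
Algorithm: QuantRank

Input: the schedule and the outcomes Y.

  1. Initialization: set q = (1,...,1) and ν = 0.
  2. Direction: find θ' in Θ that maximizes G(θ, θ').
  3. Update: if G(θ, θ') > d^(-2), replace θ by θ + d^(-3)(θ' − θ)
     and return to Step 2.

Output: θ.
```

This is the method of Frank and Wolfe (1956).

**Lemma 1** *The derivative of $\ell$ at $\theta$ in the direction $\tilde\theta-\theta$ is $G(\theta,\tilde\theta)$. For $d$ larger than an absolute constant, QuantRank reaches a stationary point after at most $2d^5$ updates.*

In particular, every local maximum of the likelihood is stationary. From now on $\hat\theta=(\hat Q,\hat\mu)$ denotes any stationary point, and we write $\hat p=p_{\hat\theta}$ and $\hat w=w_{\hat\theta}$.

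**Remark 1** The second factor in (2) has the sign of $p_{\tilde\theta}-p_\theta$ in every coordinate. If $\tilde\theta$ is the truth and $Y$ is replaced by its mean, every game therefore contributes a nonnegative amount. This is why nonconcavity does no harm. A similar sign argument underlies the Isotron of Kalai and Sastry (2009), and the resulting property resembles the weak quasi-convexity of Hardt et al. (2018).

## 3. Error Analysis

### 3.1. Known Comparison Function

We begin with the benchmark. Let $f=F'(z)$ and $w=f/(p(1-p))$. The score and the Fisher information for $\mu_i$ are

$$S_i=\sum_{e:\,i(e)=i}w_e(Y_e-p_e)-\sum_{e:\,j(e)=i}w_e(Y_e-p_e),\qquad J_i=\sum_{e\ni i}w_ef_e .$$

Call an item *regular* if it plays at least $d/K$ games. Put $T_i=S_i/J_i$ for regular items and $T_i=0$ for the others. For a regular item, $T_i$ has mean zero and variance $1/J_i$. No estimator can improve on this variance in the local minimax sense.

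**Lemma 2** *Assume A₁ and let $i$ be regular. Consider any estimator of the $i$th merit, possibly using $F$ and all other merits. As that merit ranges over $\mu_i\pm d^{-1/2}\log d$, the largest mean squared error is at least $(1-o(1))/J_i$.*

### 3.2. Arbitrary Schedules

**Theorem 3** *Assume A₁. There is a constant $C=C(K,\varepsilon)$ such that, with high probability, every stationary point satisfies*

$$\|\hat p-p\|^2\le(\log d)^C\,\frac IN .$$

The comparison graph need not be connected, and no pair needs to meet twice.

### 3.3. Efficiency

To pass from a rate to an exact constant we need two conditions on the schedule.

**A₂** *(Activity Assumption): All but at most $Id^{-\varepsilon}$ items are regular, and $\sum_{i<j}m_{ij}^2\le Id^{2-\varepsilon}$.*

**A₃** *(Diversity Assumption): (i) No interval of length $d^{-1/2}$ contains more than $KNd^{-1/2}$ of the $z_e$. (ii) For every odd 1-Lipschitz function $\delta$ and every $\eta\in[-1,1]^I$,*

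$$\min_{\beta\in\mathbb R}\|\delta(z)-\beta z\|\le K\|\delta(z)-\Delta\eta\|+d^{-1/2-\varepsilon}. \tag{3}$$

Condition (3) says that a nonlinear change of the comparison function cannot be imitated by a change of the merits. It is a nonparametric counterpart of the rank condition of Oliveira et al. (2018).

The unit of the merits is arbitrary, so we express the estimate in the same unit as the truth. Let $c=\|\Delta\mu\|/\|\Delta\hat\mu\|$. This factor is computable once a convention such as $\|\Delta\mu\|=1$ is adopted. The estimated information is

$$\hat J_i=\sum_{e\ni i}\frac1{c^2\,\hat p_e(1-\hat p_e)\,\hat Q'(\hat p_e)^2}.$$

**Theorem 4** *Assume A₁–A₃. With high probability, every stationary point satisfies*

$$\|\Delta(c\hat\mu-\mu-T)\|+\|\hat p-p-f\Delta T\|+\|c\hat Q(p)-F^{-1}(p)\|\le d^{-1/2}\Lambda^{-1/25}. \tag{4}$$

*Moreover, uniformly over stationary points,*

$$\sum_e\frac{(\hat p_e-p_e)^2}{p_e(1-p_e)}=I\,(1+o_P(1)),\qquad \frac1I\sum_i|\hat J_i-J_i|=o_P(d). \tag{5}$$

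The leading term $\Delta T$ has norm of order $d^{-1/2}$, so the remainder in (4) is negligible. The errors in the merits are thus those of the oracle of Section 3.1. The third term shows that these errors do not distort the fitted comparison function to first order. By (5), the total loss is one unit per item, and $F$ adds only $o(I)$.

**Remark 2** Suppose the second smallest eigenvalue of the graph Laplacian is at least $d/K$. Then (4) also gives $\min_a I^{-1}\sum_i(c\hat\mu_i-\mu_i-T_i-a)^2=o_P(1/d)$.

**Remark 3** Condition (3) cannot simply be dropped. If $\delta(z)=\Delta\eta$ for a smooth odd $\delta$, then for small $t$ the merits $\mu+t\eta$ and the function $F\circ(\mathrm{id}+t\delta)^{-1}$ give the same probabilities as $(\mu,F)$. This happens in a round robin with merits evenly spread over $[0,0.1]\cup[0.9,1]$, with $\eta$ the indicator of the upper group. All the other assumptions hold there, yet the gap between the groups, relative to their width, is not identified.

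## 4. Random Schedules and Asymptotic Normality

We now verify the assumptions for a broad family of designs. Fix $R\in(0,1]$.

**A₄** *(Sampling Assumption): There are $m$ rounds. In each round, each pair meets independently with probability $\pi_{ij}$. For some $\pi\le1$, we have $\pi_{ij}\in[\pi/K,\pi]$ if $|\mu_i-\mu_j|\le R$, and $\pi_{ij}=0$ otherwise. Further, $d_0=m\pi I\to\infty$. The merits lie in $[0,1]$, and each subinterval of length $\gamma=d_0^{-1/2-\varepsilon}$ contains between $\gamma I/K$ and $K\gamma I$ of them.*

Taking $R=1$ gives round robins and Erdős–Rényi graphs. Taking $R<1$ gives matchmaking, in which only items of similar strength meet. Within the stated bounds, the $\pi_{ij}$ are unknown and may depend on the merits in any way.

Suppose the merits are sampled independently from a density on $[0,1]$ bounded away from zero and infinity, and $d_0\le I^{2-a}$ for some fixed $a>0$. By Chernoff's bound, the condition on the merits then holds with high probability for suitable $K$ and $\varepsilon$.

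**Theorem 5** *Assume A₄, and let $F$ satisfy A₁ with $M\ge R+1/K$. With high probability, $d$ is of order $d_0$, $d\le I^2$, and A₂ and A₃ hold with adjusted constants. If $(i,j)$ is a uniformly random pair of distinct items, independent of the data, then*

$$\frac{c(\hat\mu_i-\hat\mu_j)-(\mu_i-\mu_j)}{(1/\hat J_i+1/\hat J_j)^{1/2}}\ \Rightarrow\ N(0,1),\qquad \frac{\hat J_i}{J_i}\to1\ \text{ in probability}. \tag{6}$$

The resulting confidence intervals have asymptotically the oracle length. The random pair may be too far apart ever to meet, and $d$ may be far below the connectivity threshold $\log I$.

## 5. Summary and Discussion

Under A₁–A₃, knowledge of the comparison function has no first-order value for estimating merits. The parametrization by $F^{-1}$ also makes the efficient estimator computable.

**Modelling.** We have assumed bounded merits, binary outcomes and a schedule that does not react to results. Efficiency is measured conditionally on the schedule. Covariates, ties and adaptive pairing remain to be treated.

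**Computations and Numerics.** The iteration bound, the tuning and the slowly vanishing factor in (4) were chosen for short proofs. We have not studied finite-sample performance.

**Statistics.** Our expansions hold in mean square, and the normal limit holds for a random pair. We do not prove an expansion that is uniform over all items, as is known for the Bradley–Terry model on sufficiently dense random graphs. The cases of bounded $d$ and of $d>I^2$ are also not covered.

## Appendix A. Proof of Theorems

Write $\xi=Y-p$, $\lambda=d^{-1/2}$ and $\sigma=\Lambda^{-1/10}$. Constants $C$ depend only on $K$, $\varepsilon$ and $R$. We write $x\lesssim y$ if $x\le(\log d)^Cy$ for all large $d$. Note that

$$I/N=2\lambda^2,\qquad \lambda/h\le C\sigma^{10},\qquad D\le C\sigma^{10}I,\qquad h^{1+\varepsilon}\lesssim\sigma^2\lambda .$$

Positive powers of $\sigma$ vanish faster than any power of $1/\log d$, and more slowly than any positive power of $1/d$. By Markov's inequality, a $\lesssim$ bound on the mean of a nonnegative variable gives the same bound with high probability. The ordinary Euclidean norm is denoted $|\cdot|_2$.

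### A.1. Proof of Lemma 1

**Proof** Let $(Q_t,\nu_t)=\theta+t(\tilde\theta-\theta)$, with fitted probabilities $p_t$. Differentiating $Q_t(p_t)=\Delta\nu_t$ gives

$$Q_t'(p_t)\,\dot p_t=\Delta(\tilde\nu-\nu)-(\tilde Q-Q)(p_t).$$

At $t=0$ the right side equals $\Delta\tilde\nu-\tilde Q(p_\theta)$, which proves the first claim.

The same identity gives $|\dot p_t|\lesssim1$. Since $Q_t'$ is $(L/h)$-Lipschitz, the derivative of $\ell$ along the segment has Lipschitz constant $\lesssim D$. This is at most $d$ for large $d$. Each update therefore increases $\ell$ by at least $d^{-5}-d\cdot d^{-6}/2=d^{-5}/2$. Initially $\ell=-\log2$, and always $\ell\le0$. ∎

### A.2. Proof of Lemma 2

**Proof** Put a squared-cosine prior on the interval. Its Fisher information is $O(d/\log^2d)=o(J_i)$. By A₁, the information in the data is $(1+o(1))J_i$ throughout the interval. The van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk below by the reciprocal of the sum of the prior information and the mean information in the data. ∎

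### A.3. Auxiliary Results

Let $Q^*$ equal $F^{-1}$ on $[F(-M),F(M)]$, and continue it linearly with matching slope. Outside $[-M,M]$ replace $F$ by the inverse of $Q^*$. This does not affect the law of the data. Both functions now have derivatives that lie in $[1/K,K]$ and are Hölder with exponent $\varepsilon$.

**Lemma 6** *Assume A₁. For large $d$ there is a function $Q_0$ such that $\sup_{[0,1]}|Q_0-Q^*|\le Ch^{1+\varepsilon}$, and $(Q_0,\mu+\eta)\in\Theta$ whenever $\|\eta\|_\infty\le\lambda\log d$.*

**Proof** Let $x_k=1/2+kh$ and $q_k=\{Q^*(x_k+h/2)-Q^*(x_k-h/2)\}/h$. Then $q_k\in[1/K,K]$ and $|Q_0'-Q^{*\prime}|\le Ch^\varepsilon$. Telescoping and symmetry give

$$Q_0(x_k)=\tfrac12\{Q^*(x_k+h/2)+Q^*(x_k-h/2)\}=Q^*(x_k)+O(h^{1+\varepsilon}).$$

This proves the first claim. For the second, $Q_0(1-1/L)\ge M-o(1)$, whereas $|z+\Delta\eta|\le M-1/K+o(1)$. ∎

**Lemma 7** *Let $1\le k\lesssim I$. Consider at most $e^k$ nonrandom maps $V$ from subsets of $[-d,d]^k$ to $\mathbb R^N$, each $d^C$-Lipschitz for the supremum norms. With high probability, all these maps and all arguments $t$ satisfy*

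$$|\langle\xi,V(t)\rangle|\lesssim\sqrt{k/N}\,\|V(t)\|+d^{-2}.$$

**Proof** The union of the images has a $d^{-3}$-net in the supremum norm with at most $\exp(Ck\log d)$ elements. For a fixed vector $y$, Hoeffding's inequality gives $|\langle\xi,y\rangle|\le\|y\|\sqrt{s/(2N)}$ with probability at least $1-2e^{-s}$. Take $s$ to be a large multiple of $k\log d$ and apply the union bound. ∎

We extend $p_\theta$ to all $\nu\in\mathbb R^I$ by clipping $\Delta\nu$ at $\pm Q(1-1/L)$. As a function of $(q,\nu)$, the vector $p_\theta$ has Lipschitz constant $\lesssim1$, and $w_\theta$ has Lipschitz constant $\lesssim D$. Lemma 7 therefore applies to all the maps used below.

Let $\eta^\circ$ be $T$ with its coordinates clipped at $\pm\lambda\log d$. Put

$$v=\Delta\eta^\circ,\qquad \rho=w\xi-wfv .$$

By construction, $\|v\|_\infty\lesssim\lambda$.

**Lemma 8** *Assume A₁ and A₂.*

*(a) With high probability, $\|v-\Delta T\|\le d^{-2}$ and $|\langle z,v\rangle|\lesssim\sigma\lambda$. Also, $\sum_ew_ef_e(\Delta T)_e^2=I(1+o_P(1))$.*

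*(b) With high probability, $|\langle\rho,y\rangle|\lesssim\sigma\lambda\|y\|$ for all $y$ of the form $\Delta\eta$, and for all $y$ in a given nonrandom subspace of dimension at most $D+2$.*

*(c) Every nonrandom set of vectors $\eta$ with $\|\eta\|_\infty\lesssim1$ and $\|\Delta\eta\|\lesssim\lambda$ has a $(\lambda/\sigma)$-net $\mathcal N$ in the supremum norm with $\log|\mathcal N|\lesssim\sigma^2I$.*

**Proof** Let $X=\operatorname{diag}(\sqrt{wf})\,\Delta$ and $g=\xi/\sqrt{p(1-p)}$. The coordinates of $g$ are independent and bounded, with mean zero and variance one. Let $E$ be diagonal, with entry $1/J_i$ for regular items and zero for the others. Put $H=XEX^\top$. Then

$$\sqrt{wf}\,\Delta T=Hg,\qquad w\xi-wf\Delta T=\sqrt{wf}\,(g-Hg).$$

The nonzero eigenvalues of $H$ are those of $E^{1/2}X^\top XE^{1/2}$, and they lie in $(0,2]$. On the regular items this matrix equals $\mathrm{Id}-A$, where $A$ has zero diagonal and $0\le A_{ij}\le Cm_{ij}/d$. By A₂, $\|A\|_F^2\le CId^{-\varepsilon}$.

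Let $\Pi$ be the orthogonal projection on the range of $X$. This range has dimension at most $I$ and contains the range of $H$. Comparing eigenvalues gives

$$\|\Pi-H\|_F^2\le\|A\|_F^2+Id^{-\varepsilon}\le CId^{-\varepsilon}. \tag{7}$$

(a) Each $T_i$ is sub-Gaussian with variance proxy $C/d$. Hence $\mathbb E(T_i-\eta_i^\circ)^2\le d^{-10}$ for large $d$, which gives the first bound. The covariance matrix of $\Delta T$ has bounded operator norm, so $\mathbb E\langle z,\Delta T\rangle^2\le C/N$. Since $I\ge\sqrt d$, this gives the second bound. Finally, $|Hg|_2^2$ has mean $\|\mathrm{Id}-A\|_F^2=I(1+o(1))$ and variance at most $C\|H^2\|_F^2\le CI$.

(b) By (a) we may replace $\rho$ by $\sqrt{wf}\,(g-Hg)$. For $y=\Delta\eta$ the inner product is then $N^{-1}((\Pi-H)g)^\top X\eta$. By (7) and Cauchy–Schwarz, this is $\lesssim d^{-\varepsilon/2}\lambda\|y\|$. The vector $\sqrt{wf}\,(g-Hg)$ also has bounded covariance. Its projection on the given subspace therefore has expected squared norm at most $C(D+2)/N\lesssim\sigma^2\lambda^2$.

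(c) The matrix $A$ has at most $4\|A\|_F^2$ eigenvalues above $1/2$. There is therefore a subspace of codimension $k\le CId^{-\varepsilon}$, consisting of vectors supported on the regular items, on which

$$|X\eta|_2^2\ge\tfrac12\sum_iJ_i\eta_i^2\ge d\,|\eta|_2^2/C .$$

It follows that $X^\top X$ has at most $k$ eigenvalues below $d/C$. Let $\mathcal W$ be the span of the corresponding eigenvectors.

For $\eta$ in the given set, $|X\eta|_2^2\lesssim I$. Its component orthogonal to $\mathcal W$ thus has Euclidean norm $\lesssim\lambda\sqrt I$. Its component in $\mathcal W$ lies within $\lambda\sqrt I$ of a point $\eta_0$ in a fixed net of size $\exp(Ck\log d)$. Hence $|\eta-\eta_0|_2^2\lesssim\lambda^2I$.

Round each coordinate of $\sigma(\eta-\eta_0)/\lambda$ toward zero. The result is an integer vector whose $\ell_1$ norm is at most a fixed integer $s$ with $\sigma^2I\le s\lesssim\sigma^2I$. There are at most $2^s\binom{I+s}s$ such vectors, and the logarithm of this number is $\lesssim\sigma^2I$. The pairs formed by $\eta_0$ and the integer vector provide the net. ∎

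### A.4. Proof of Theorem 3

**Proof** Define

$$\zeta=Q^*(\hat p)-z,\qquad b=(Q^*-Q_0)(\hat p).$$

Then $\hat p=F(z+\zeta)$ and $\|b\|_\infty\lesssim\sigma^2\lambda$. Stationarity toward $(Q_0,\mu)$ reads

$$\langle\hat w(\hat p-p),\zeta\rangle\le\langle\hat w(\hat p-p),b\rangle+\langle\xi,\hat w(\zeta-b)\rangle+d^{-2}.$$

Since $\hat w\ge1/L$ and $F'\ge1/K$, the left side is at least $\|\zeta\|^2/(KL)$. The vector $\hat w(\zeta-b)$ is a function of $I+D+1$ parameters. Lemma 7 therefore gives

$$\|\zeta\|^2\lesssim\|\zeta\|\,\|b\|+\lambda(\|\zeta\|+\|b\|)+d^{-2}.$$

Hence $\|\zeta\|\lesssim\lambda$, and so $\|\hat p-p\|\lesssim\lambda$. ∎

### A.5. Proof of Theorem 4

**Proof** We retain $\zeta$ and $b$. Every high-probability event used below is uniform over stationary points.

*Step 1: the fitted slope is consistent.* The function $\hat Q\circ F$ is odd, with derivative in $[1/(KL),KL]$. By Theorem 3,

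$$\|\hat Q(F(z))-\Delta\hat\mu\|=\|\hat Q(p)-\hat Q(\hat p)\|\lesssim\lambda .$$

Apply (3) after dividing by $KL$. The least squares coefficient $\beta$ of $\hat Q(p)$ on $z$ lies in $[1/(KL),KL]$ and satisfies $\|\hat Q(p)-\beta z\|\lesssim\lambda$. Put

$$\delta=\beta^{-1}\hat Q\circ F-\mathrm{id},\qquad \eta=\hat\mu/\beta-\mu,\qquad \omega=\beta\hat w,\qquad r=\delta(z+\zeta)-\delta(z).$$

Here $\delta$ is considered on the interval $Q^*([1/L,1-1/L])$. Since $\Delta\hat\mu=\hat Q(F(z+\zeta))$, we have

$$\zeta=\Delta\eta-\delta(z)-r,\qquad \|\delta(z)\|+\|\Delta\eta\|\lesssim\lambda . \tag{8}$$

The Lipschitz bound on $\hat Q'$ and the Hölder bound on $F'$ give

$$|\delta'(x)-\delta'(y)|\lesssim|x-y|/h+h^\varepsilon . \tag{9}$$

By (9), the domain of $\delta$ splits into $\lesssim1/(\sigma^2h)$ intervals on each of which $\delta'$ oscillates by at most $\sigma^2/2$. Suppose $|\delta'|\ge\sigma^2$ somewhere in one of them. Within it, the set $\{|\delta|\le\lambda/\sigma^2\}$ is an interval of length at most $4\lambda/\sigma^4$. By A₃(i), this set contains a fraction $\lesssim\lambda/\sigma^4$ of the $z_e$.

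By (8), the fraction of games with $|\delta(z_e)|>\lambda/\sigma^2$ is $\lesssim\sigma^4$. The fraction with $|\delta'(z_e)|\ge\sigma^2$ is therefore $\lesssim\sigma^4+\lambda/(\sigma^6h)\lesssim\sigma^4$. Since $|\delta'|\lesssim1$, it follows that

$$\chi:=|\delta'(z)|+h^\varepsilon+|\zeta|/h\quad\text{satisfies}\quad\|\chi\|\lesssim\sigma^2 . \tag{10}$$

Let $W=F'/(F(1-F))$. Then $w=W(z)$ and $\omega=W(z+\zeta)/(1+\delta'(z+\zeta))$. Hence, coordinatewise,

$$|\omega-w|\lesssim\chi,\qquad |r|\lesssim\chi|\zeta| . \tag{11}$$

*Step 2: comparison with the oracle.* Let $u=\zeta-v$, so that $\|u\|\lesssim\lambda$. By Lemma 6 we may use stationarity toward $(Q_0,\mu+\eta^\circ)$. This gives

$$\langle\omega(\xi+p-\hat p),\,b-u\rangle\le\beta d^{-2}.$$

The terms involving $b$ are $\lesssim\sigma^2\lambda^2$ in absolute value, by Lemma 7 and Theorem 3. Also,

$$\hat p-p=\{F(z+v+u)-F(z+v)\}+fv+O(|v|^{1+\varepsilon}).$$

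The term in braces, multiplied by $u$, is at least $u^2/K$. Consequently

$$\|u\|^2\lesssim|\langle\omega\xi-\omega fv,u\rangle|+\sigma^2\lambda^2. \tag{12}$$

Put $V=(\omega-w)\zeta-wr$. By (8),

$$\begin{aligned}\langle\omega\xi-\omega fv,u\rangle={}&\langle\rho,\Delta(\eta-\eta^\circ)\rangle-\langle\rho,\delta(z)\rangle\\&+\langle wfv,r\rangle-\langle(\omega-w)fv,u\rangle\\&-\langle\xi,(\omega-w)v\rangle+\langle\xi,V\rangle .\end{aligned}\tag{13}$$

The vector $\delta(z)=\hat Q(p)/\beta-z$ lies in a nonrandom subspace of dimension at most $D+2$. By Lemma 8(b), the first two terms are $\lesssim\sigma\lambda^2$.

The third and fourth terms are $\lesssim\sigma^2\lambda^2$ by (10), (11) and $\|v\|_\infty\lesssim\lambda$.

For the fifth term, $\|(\omega-w)v\|\lesssim\sigma^2\lambda$. Lemma 7, with parameters $(q,\beta,\eta,\eta^\circ)$, shows that this term is also $\lesssim\sigma^2\lambda^2$.

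*Step 3: the nonlinear noise term.* A few badly estimated items could make $\|V\|$ as large as $\lambda$, so the last term needs a separate argument. We show that $V$ is close to a family with few parameters.

Regard $\zeta$, $\omega$, $r$ and $V$ as functions of $(q,\beta,\eta)$, through $\nu=\beta(\mu+\eta)$. Let $\mathcal N$ be the net of Lemma 8(c), and choose $\eta_0\in\mathcal N$ with $\|\eta-\eta_0\|_\infty\le\lambda/\sigma$. A subscript $0$ denotes evaluation at $(\hat q,\beta,\eta_0)$. Coordinatewise, using (9) for the last bound,

$$|\zeta-\zeta_0|\lesssim\frac\lambda\sigma,\qquad |\omega-\omega_0|\lesssim\frac\lambda{\sigma h},\qquad |r-r_0|\lesssim\frac\lambda\sigma\Big(\chi+\frac\lambda{\sigma h}\Big).$$

Therefore

$$|V-V_0|\le|\omega-\omega_0||\zeta_0|+|\omega-w||\zeta-\zeta_0|+w|r-r_0|\lesssim\frac\lambda\sigma\Big(\chi+\frac\lambda{\sigma h}\Big).$$

By (10), $\|V-V_0\|\lesssim\sigma\lambda$. Since $|V|\lesssim|\zeta|$, we also have $\|V_0\|\lesssim\lambda$.

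The difference $V-V_0$ depends on $2I+D+2$ parameters, so Lemma 7 gives $|\langle\xi,V-V_0\rangle|\lesssim\sigma\lambda^2$. The vector $V_0$ depends on an element of $\mathcal N$ and on $D+2$ parameters. Lemma 7 with $k\lesssim\sigma^2I$ gives $|\langle\xi,V_0\rangle|\lesssim\sigma\lambda^2$.

Returning to (12) and (13), we conclude that

$$\|u\|\lesssim\tau:=\sqrt\sigma\,\lambda . \tag{14}$$

Together with Lemma 8(a), this gives $\|\hat p-p-f\Delta T\|\lesssim\tau$.

*Step 4: separating the merits from the function.* Since $\zeta=v+u$, inequality (9) gives

$$|r|\lesssim|u|+\lambda\big(|\delta'(z)|+h^\varepsilon+\lambda/h\big).$$

Thus $\|r\|\lesssim\tau$. By (8), $\|\Delta(\eta-\eta^\circ)-\delta(z)\|=\|u+r\|\lesssim\tau$. A second application of (3) yields a number $\beta'$ with $\|\delta(z)-\beta'z\|\lesssim\tau$.

By A₃(i), $\|z\|\ge1/C$, so (8) implies $|\beta'|\lesssim\lambda$. We have shown that

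$$\|\Delta\hat\mu/\beta-(1+\beta')z-v\|\lesssim\tau,\qquad \|\hat Q(p)/\beta-(1+\beta')z\|\lesssim\tau . \tag{15}$$

Take norms in the first relation, and use $|\langle z,v\rangle|\lesssim\sigma\lambda$ and $\|v\|^2\lesssim\lambda^2$. This gives $|c\beta(1+\beta')-1|\lesssim\tau$. Multiplying (15) by $c\beta$ now shows that the first and third terms of (4) are $\lesssim\tau$. As $\tau=\lambda\Lambda^{-1/20}$, inequality (4) follows.

The first claim in (5) follows from (4) and Lemma 8(a). For the second, game $e$ contributes $w_e^2p_e(1-p_e)$ to $J_i$ and $\omega_e^2\hat p_e(1-\hat p_e)/(c\beta)^2$ to $\hat J_i$. By (10), (11) and $|c\beta-1|\lesssim\lambda$, the difference of these two vectors has norm $\lesssim\sigma^2$. Summing over games proves the claim. ∎

### A.6. Proof of Theorem 5

**Proof** *Step 1: counting games.* A₄ implies $I\ge1/(K\gamma)$. Each item's expected number of games is of order $d_0$. By Chernoff's bound, $d$ is of order $d_0$ with high probability, and hence $d\le I^2$.

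An item plays fewer than half its expected number of games with probability at most $e^{-d_0/C}$. Moreover,

$$\mathbb E\sum_{i<j}m_{ij}^2\le Id_0+d_0^2\le CId_0^{3/2}.$$

Markov's inequality now gives A₂.

For $s\le1$, at most $CI^2\gamma(1-s+\gamma)$ pairs have $|\mu_i-\mu_j|\in[s,s+\gamma]$. Since $Id_0\gamma^2\ge d_0^{1/4}/C$, Chernoff's bound gives, with high probability,

$$\#\{e:|z_e|\in[s,s+\gamma]\}\le CN\gamma(1-s+\gamma)\quad\text{for all multiples } s\in[0,1] \text{ of }\gamma. \tag{16}$$

This implies A₃(i).

*Step 2: from played pairs to eligible pairs.* Let $\delta$ and $\eta$ be as in (3). Put $y_{ij}=\delta(\mu_i-\mu_j)-(\eta_i-\eta_j)$, and write $\|y\|=\|\delta(z)-\Delta\eta\|$. We claim that with high probability, for all such $\delta$ and $\eta$ and all $B\in[0,3]$,

$$\frac1{I^2}\sum_{|\mu_i-\mu_j|\le R}\min\{y_{ij}^2,B^2\}\le C\Big(\|y\|^2+\frac{B^2\log d}d+\gamma^2\Big). \tag{17}$$

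For fixed $(\delta,\eta,B)$, the sum $Z$ of $\min\{y_{ij}^2,B^2\}$ over the games played is a sum of independent variables in $[0,B^2]$. Chernoff's bound gives $Z\ge\mathbb EZ/2-B^2s$ with probability at least $1-e^{-s}$.

The triples $(\delta,\eta,B)$ have a $\gamma$-net in the supremum norm of size at most $\exp(C/\gamma+CI\log d_0)$. Take $s$ to be a large multiple of $I\log d_0$. The union bound proves (17), because $\min\{|y_{ij}|,B\}$ is Lipschitz in $(y_{ij},B)$.

*Step 3: triangles.* Let $R'=R-4\gamma$. On the triangle $\mathcal T=\{x,x'\ge0,\ x+x'\le R'\}$ define

$$\Gamma(x,x')=\delta(x)+\delta(x')-\delta(x+x'),\qquad t^2=\int_{\mathcal T}\Gamma^2\,(1-x-x')\,dx\,dx',\qquad B=\max_{\mathcal T}|\Gamma| .$$

Divide $[0,1]$ into equal cells of length between $\gamma$ and $2\gamma$. Given $s\in[0,1-x-x']$, draw items $i,j,k$ independently and uniformly from the cells containing $s$, $s+x$ and $s+x+x'$. Their merits are within $R$ of one another. The terms in $\eta$ cancel around the triangle, so

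$$|y_{ji}+y_{kj}-y_{ki}-\Gamma(x,x')|\le12\gamma .$$

Thus $|\Gamma|$ is at most $12\gamma$ plus the sum of the three values $\min\{|y|,B\}$. Square this bound, average over the draws, and integrate over $(s,x,x')$. Each pair of items receives weight at most $C/I^2$. By (17),

$$t^2\le C(\|y\|^2+B^2\log d/d+\gamma^2).$$

Since $\Gamma$ is Lipschitz, $|\Gamma|\ge B/2$ on a subtriangle of side $B/C$. The weight $1-x-x'$ integrates to at least $B^3/C$ there, so $t^2\ge B^5/C$. Substituting, and using $\varepsilon\le1/4$, we obtain

$$t\le C\big(\|y\|+\gamma+(\log d/d)^{5/6}\big)\le C(\|y\|+\gamma). \tag{18}$$

*Step 4: nearly additive functions are nearly linear.* We need a weighted version of the stability of Cauchy's equation (Hyers, 1941). Let $\Phi(s)=\int_0^s\delta$ and

$$a(s)=\frac1s\int_0^s\Gamma(x,s-x)\,dx=\frac{2\Phi(s)}s-\delta(s).$$

By Jensen's inequality, $\int_0^{R'}a(s)^2s(1-s)\,ds\le t^2$. Put $s_0=R'/4$, $\beta=2\Phi(s_0)/s_0^2$ and $\delta_0(s)=\delta(s)-\beta s$. Since $(\Phi/s^2)'=-a/s^2$,

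$$\delta_0(s)=-a(s)-2s\int_{s_0}^s\frac{a(x)}{x^2}\,dx .$$

For $s\in[s_0,R']$, Cauchy–Schwarz bounds the last integral by $Ct(1-s)^{-1/2}$. Hence $\int_{s_0}^{R'}\delta_0^2\,(1-s)\,ds\le Ct^2$.

For $x\le s_0$, use the identity $\delta_0(x)=\Gamma(x,x')-\delta_0(x')+\delta_0(x+x')$. Square it and integrate over $x\in[0,s_0]$ and $x'\in[s_0,2s_0]$, where all the weights are at least $1/4$. Altogether,

$$\int_0^{R'}\delta_0(s)^2(1-s)\,ds\le Ct^2 .$$

The function $\delta_0$ is odd and 2-Lipschitz. Each interval in (16) that contains some $|z_e|$ lies within $O(\gamma)$ of an interval of length $\gamma$ inside $[0,R']$, where $1-s\ge4\gamma$. Summing (16) over these intervals gives $\|\delta_0(z)\|^2\le C(t^2+\gamma^2)$. With (18), this proves (3) with $\varepsilon/2$ in place of $\varepsilon$.

*Step 5: the normal limit.* Apply Theorem 4 conditionally on the schedule. The vector $\eta=c\hat\mu-\mu-\eta^\circ$ satisfies $\|\eta\|_\infty\lesssim1$ and $\|\Delta\eta\|\lesssim\tau$. Divide it by a power of $\log d$ so that it lies in $[-1,1]^I$, and use (17) with $\delta=0$ and $B=\lambda$. It follows that only $o(I^2)$ pairs with $|\mu_i-\mu_j|\le R$ have $|\eta_i-\eta_j|>\sigma^{1/4}\lambda$.

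Divide $[0,1]$ into $\lceil2/R\rceil$ equal intervals and choose a uniformly random item from each. These items link the random pair $(i,j)$ by a path of bounded length, whose steps have merit difference at most $R$. Each step equals any given pair with probability at most $C/I^2$. Hence $\eta_i-\eta_j=o_P(\lambda)$. Clipping affects $T_i$ or $T_j$ with probability $o(1)$, so

$$c(\hat\mu_i-\hat\mu_j)-(\mu_i-\mu_j)=T_i-T_j+o_P(\lambda).$$

With high probability both items are regular, $J_i$ and $J_j$ are of order $d$, and $m_{ij}=o(d)$. Given the schedule and the pair, $T_i-T_j$ is then a sum of independent centered terms of size $O(1/d)$. Its variance is $(1+o(1))(1/J_i+1/J_j)$, so Lindeberg's theorem applies. Finally, (5) gives $\hat J_i/J_i\to1$ and $\hat J_j/J_j\to1$ in probability. This proves (6). ∎
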